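# Hiding the Existence of Events in Every Time Interval with Pufferfish Privacy and Optimal Error

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the publication of unlabeled event times drawn from a Poisson process of known intensity. Ding, Ghosh, Sarkar and Gao proposed to hide whether an interval contains an event, for intervals whose expected number of events lies between two fixed thresholds. Their counting error grows as the square root of the query range. We remove both thresholds and the growth of the error. For $0<\varepsilon\le1$, one release is $\varepsilon$-Pufferfish private for every interval, however short or long, even if the adversary knows all real events before the interval. Under the Poisson model, every range count has root mean squared error $O(1/\varepsilon)$, independent of the range and the horizon. The mechanism either reads the whole log first or, for a horizon of $T$ expected events, runs with delay $O(\varepsilon^{-2}\log^8T)$. For $\varepsilon\le2/5$ and $T\ge\varepsilon^{-2}$, the error is optimal up to a constant factor.**

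## I. Introduction

The log of a door sensor holds secrets at many time scales. It tells whether somebody entered during a given minute, and whether the house stood empty for two weeks. Both questions ask if an interval contains an event, and the publisher does not know which interval will interest an adversary.

Ding, Ghosh, Sarkar and Gao [1] formalized this problem with Pufferfish privacy [2] and a Poisson prior. Call the expected number of events in an interval its *mass*. Their Theorem 1 concerns intervals with mass in a fixed range $[c,c']$, and their mechanism deletes real events and adds fake ones. It has three limitations:

- The fake rate diverges as $c\to0$, and the deletion probability tends to one as $c'\to\infty$.
- A range of mass $m$ is counted with error of order $\sqrt m$.
- The proof covers only the bit that says whether the interval contains a published event. For the full output the guarantee fails (Section II-B).

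Long intervals are the main difficulty. A release that gives accurate counts on every input must expose a long silence. Protecting single events does not solve this, because group privacy degrades with the number of events involved. A mechanism has to publish ordinary-looking traffic during a silence, and then correct the count without revealing the correction.

**Our Contributions.** We give such a mechanism for the Poisson model of [1] and $0<\varepsilon\le1$. Its entire output is $\varepsilon$-Pufferfish private for every interval. More generally, it hides the time of the next event after any given moment, even from an adversary who knows the real past (Theorem 1). The output is itself a Poisson process with the original intensity.

The table gives root mean squared errors under the prior. The horizon $T$ and the delay are measured in mass.

| | Intervals protected | Error on a range of mass $m$ | Delay |
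|---|---|---|---|
| [1], fixed $\varepsilon,c,c'$ | mass in $[c,c']$, one-bit summary only | order $\sqrt m$ | none |
| Theorem 2 | all | $O(1/\varepsilon)$ | reads the whole log |
| Theorem 3 | all | $O(1/\varepsilon)$ | $O(\varepsilon^{-2}\log^8T)$ |
| Corollary 1 | all | $O(\varepsilon^{-1}\log^4T)$ | none |

For $\varepsilon\le2/5$ and $T\ge\varepsilon^{-2}$, error $\Omega(1/\varepsilon)$ is necessary even if only intervals of mass one are protected (Theorem 4). Protecting all lengths at once therefore costs only a constant factor.

The mechanism encodes the gaps between events as bits and reorders these bits. A bit with privacy budget $\eta$ lets $O(1/\eta^2)$ later bits overtake it on average. Budgets decrease along a silence and have a bounded sum, so silences of any length are hidden. Long silences are rare, so few bits have small budgets.

## II. Statistical Privacy and Challenges in Hiding Events

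### A. Pufferfish Privacy

For an interval $I$, let $s_I$ be the secret that $I$ contains a real event. A mechanism with output $Y$ is *$\varepsilon$-Pufferfish private for existence in $I$* if every measurable set $O$ of outputs satisfies
$$e^{-\varepsilon}P(Y\in O\mid\neg s_I)\le P(Y\in O\mid s_I)\le e^{\varepsilon}P(Y\in O\mid\neg s_I).\tag{1}$$
The probabilities are over the prior and the coins of the mechanism.

### B. Publishing with deletions and fake events

The mechanism of [1] deletes each event independently with probability $p<1$ and adds Poisson fake events. Suppose $I$ has mass $m$ and receives $\Lambda$ fake events on average. The published count $K$ in $I$ is Poisson with mean $\Lambda+m(1-p)$. Given $\neg s_I$, it is Poisson with mean $\Lambda$. Hence
$$\frac{P(K=k\mid s_I)}{P(K=k\mid\neg s_I)}=\frac{e^{-m(1-p)}\bigl(1+m(1-p)/\Lambda\bigr)^k-e^{-m}}{1-e^{-m}}.$$
This is unbounded in $k$, so (1) fails for every finite $\varepsilon$. With the parameters that [1] prescribes for $\varepsilon=c=m=1$ and $c'=2$, the ratio is about $4.87>e$ already at $k=2$.

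### C. Model

As in [1], the events form a Poisson process with a public, possibly time-varying intensity. We use cumulative mass as the clock and map published times back at the end. Thus the input $X$ is a unit-rate Poisson process on $[0,\infty)$. Its events are $S_1<S_2<\cdots$, with $S_0=0$, and its gaps are $G_n=S_n-S_{n-1}$. If the log ends at $T$, the publisher appends a simulated Poisson process and releases only the output up to $T$.

**Utility.** Let $X(t)$ and $Y(t)$ count the real and published events in $[0,t]$. We bound $\|X(t)-Y(t)\|_2$, where $\|V\|_r=(E|V|^r)^{1/r}$. A range error is the difference of two such prefix errors. The letter $C$ denotes an absolute constant that may change between occurrences.

### D. Adversary Model

The adversary knows the intensity and the mechanism and sees the entire output. It may also know the real events before the interval in question. It does not see the coins.

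Knowledge of the intensity matters when every interval is protected. If (1) held for $I=[0,T]$ under two intensities, both output laws would be within a factor $e^\varepsilon$ of the output law on the empty log. They would then be within $e^{2\varepsilon}$ of each other, however different the true counts were.

## III. Privacy Mechanisms

### A. Problem 1: Hiding one bit in a random sequence

We first insert a bit $x$ into a sequence of independent Bernoulli($p$) bits so that every outcome has likelihood ratio close to one. Fix $p\in[0.4,0.5]$ and a *budget* $0<\eta\le1/20$. Put $w_k=\eta^216^{-k}/8$.

For a binary sequence $z$, define weights $r_l=r_l(z)$ in stages, starting in stage $0$ with $R_0=1$. If step $l$ is in stage $k$, set
$$r_l=\min(w_k,R_{l-1}),\qquad R_l=R_{l-1}-r_l.$$
Now sum $r_v(z_v-p)$ over the steps $v\le l$ of the current stage. If the sum exceeds $\eta2^{-k}/4$ in absolute value, stage $k+1$ starts at step $l+1$. Note that $r_l$ depends only on $z_1,\dots,z_{l-1}$.

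**Mechanism 1 (gate):** A gate holds $x$ and is polled repeatedly. At its $l$-th poll it releases $x$ with probability $r_l/R_{l-1}$ and becomes empty. Otherwise it declines and is shown the bit $z_l$ that was output instead.

A poll in stage $k$ has release probability at least $w_k$.

Let $W$ be an i.i.d. Bernoulli($p$) sequence, with law $\mu$. Show the gate $W_1,W_2,\dots$ at its successive refusals, and let $\sigma$ be the poll at which it releases. Let $\mu_x$ be the law of
$$Z=(W_1,\dots,W_{\sigma-1},x,W_\sigma,W_{\sigma+1},\dots).$$

**Lemma 1.**

*(a) The law of $\sigma$ does not depend on $x$, and $E\sigma\le C/\eta^2$. The gate is polled in a stage above $k$ with probability at most $2\exp(-4^k)$.*

*(b) We have $(1-2.5\eta)\mu\le\mu_x\le(1+2.5\eta)\mu$ and $p\mu_1+(1-p)\mu_0=\mu$.*

*Proof.* The refusal probabilities telescope, so $P(\sigma=l\mid W)=r_l(W)$.

We use the maximal form of Hoeffding's inequality [3]. For independent centered terms with ranges of lengths $r_l$, some partial sum exceeds $b$ in absolute value with probability at most $2\exp(-2b^2/\sum r_l^2)$.

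Given the history at the start of stage $k$, its weights are deterministic while it lasts, and their squares sum to at most $w_k$. So under $\mu$, stage $k+1$ is reached with probability at most
$$2\exp\bigl(-2(\eta2^{-k}/4)^2/w_k\bigr)=2\exp(-4^k).$$
Almost surely there is a last stage $\kappa$. Then $\sum_lr_l=1$, and at most $1+1/w_\kappa$ weights are positive. Since $E\,16^\kappa\le C$, part (a) follows.

Put $\pi_1=p$ and $\pi_0=1-p$. For $n\ge l$,
$$P(\sigma=l,\ Z_1=z_1,\dots,Z_n=z_n)=r_l(z)\,\frac{\mathbf 1[z_l=x]}{\pi_x}\prod_{v\le n}\pi_{z_v}.$$
Thus $\mu_x$ has density $\sum_lr_l(z)\mathbf 1[z_l=x]/\pi_x$ with respect to $\mu$. With $M=\sum_lr_l(z)(z_l-p)$, this gives
$$\frac{d\mu_1}{d\mu}=1+\frac Mp,\qquad\frac{d\mu_0}{d\mu}=1-\frac M{1-p}.$$
Stage $k$ contributes at most $\eta2^{-k}/4+w_k$ to $|M|$. Hence $|M|\le\eta$, which proves (b). □

### B. Problem 2: Protecting existence in every interval

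**Encoding the gaps.** Let $h=\ln2$ and write
$$G_n/h=A_n+F_n,\qquad F_n=\sum_{j\ge1}2^{-j}b_{n,j},$$
where $A_n$ is the integer part and the $b_{n,j}$ are binary digits. The density of $G_n/h$ is proportional to $2^{-y}$, which factors over these parts. They are therefore independent (see [4]), with
$$P(A_n=a)=2^{-a-1},\qquad P(b_{n,j}=1)=p_j:=\frac1{1+2^{2^{-j}}}.$$
Set $p_0=1/2$. All the $p_j$ lie in $[0.4,0.5]$.

The code of gap $n$ has two parts. Each bit gets a *lane*, a budget and a *date*.

- First come $A_n$ zeros and a one, all in lane $0$. The $a$-th of these bits has budget $\varepsilon/(20a^2)$ and date $S_{n-1}+(a-1)h$.
- Next come the digits $b_{n,j}$ with $2^j\le n^2$. Digit $j$ is in lane $j$, with budget $\varepsilon/(20j^2)$ and date $S_{n-1}+A_nh$.

The other digits contribute a *remainder* $\rho_n\in[0,2/n^2]$ to $F_n$.

Concatenate the codes as $x_1,x_2,\dots$, with budgets $\eta_1,\eta_2,\dots$. Dates are nondecreasing, and consecutive dates in lane $0$ differ by at most $h$.

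Let $\mathcal H_i$ be generated by all the remainders and $x_1,\dots,x_i$. The lane $j$, budget and date of $x_i$ are determined by $\mathcal H_{i-1}$. Given $\mathcal H_{i-1}$, the bit $x_i$ is Bernoulli($p_j$).

**Mechanism 2:** Fix a lookahead $\Delta\in[0,\infty]$. Put each $x_i$ in its own gate, with budget $\eta_i$ and the parameter $p_j$ of its lane. Keep an output clock $s$, initially $0$.

To *draw* from lane $j$, poll its nonempty gates of date at most $s+\Delta$, oldest first, until one releases its bit. If none does, take a fresh Bernoulli($p_j$) bit. Show the result to every gate that declined.

For $n=1,2,\dots$:

1. Draw from lane $0$ until a one appears, adding $h$ to $s$ after each zero.
2. Draw a bit $b'_j$ from each lane $j\ge1$ with $2^j\le n^2$.
3. Sample an independent copy $\rho'_n$ of $\rho_n$. Add $h(\sum_j2^{-j}b'_j+\rho'_n)$ to $s$, and publish an event at $s$.

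Almost surely each draw polls finitely many gates. For finite $\Delta$, only finitely many are eligible. For $\Delta=\infty$, each lane always has infinitely many unpolled gates with the same positive release probability.

The draws form the code of $Y$, and their clocks are its dates. A real bit of date $u$ is known at real time $u+h$. So the output up to $s$ can be announced at the fixed time $s+\Delta+h$.

The next lemma says that the gates after any given one can be replaced by fresh bits. Let $\mathcal M^i$ be Mechanism 2 with only gates $1,\dots,i$ installed. The *transcript* of a run lists the results of the draws and the $\rho'_n$. Its *$i$-record* also lists which of gates $1,\dots,i$ were polled and which released at each draw. Let $Q_i$ be the law of the transcript of $\mathcal M^i$ given $\mathcal H_i$.

**Lemma 2.**

*(a) For $i\ge1$, $(1-2.5\eta_i)Q_{i-1}\le Q_i\le(1+2.5\eta_i)Q_{i-1}$.*

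*(b) For $i\ge0$, given $\mathcal H_i$, the $i$-record has the same law in Mechanism 2 as in $\mathcal M^i$.*

*(c) Suppose gate $i$ is the last of its lane among gates $1,\dots,m$. Given $\mathcal H_m$, its number of polls $\sigma_i$ in Mechanism 2 is stochastically dominated by the variable $\sigma$ of Lemma 1 with the same parameters. The stage bound of Lemma 1(a) also holds.*

*Proof.* Condition on $\mathcal H_{i-1}$. Call a draw *open* if it is from the lane of $x_i$, the date of $x_i$ is at most $s+\Delta$, and none of gates $1,\dots,i-1$ releases.

In $\mathcal M^{i-1}$, answer the open draws with successive entries of a dedicated sequence $Z\sim\mu$. The $(i-1)$-record is then a function of $Z$ and of other, independent randomness.

In $\mathcal M^i$, gate $i$ is polled exactly at the open draws until it is empty. When it declines or is empty, a fresh bit is used. So the $(i-1)$-record is the same function, now with $Z\sim\mu_{x_i}$. Lemma 1(b) gives (a). It also shows that, after averaging over $x_i$, the $(i-1)$-record has the same law in $\mathcal M^i$ as in $\mathcal M^{i-1}$.

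By induction, given $\mathcal H_i$, the $i$-record has the same law in every $\mathcal M^m$ with $m\ge i$. Run $\mathcal M^m$ and Mechanism 2 with the same coins. Each draw polls finitely many gates, so any fixed number of draws agree for all large $m$. This proves (b).

For (c), apply (b) at $m$. In $\mathcal M^m$, every bit shown to gate $i$ is fresh, as in Lemma 1. □

**Theorem 1.** *Let $X$ be a unit-rate Poisson process, $0<\varepsilon\le1$ and $\Delta\in[0,\infty]$. The output $Y$ of Mechanism 2 is a unit-rate Poisson process, and it is $\varepsilon$-Pufferfish private for existence in every interval of positive finite mass.*

*More generally, let $\tau$ be the first real event after a fixed time $t$. Let $\mathcal E$ be an event of positive probability determined by $X$ on $[0,t]$. For all Borel sets $B,B'\subset(t,\infty)$ of positive measure and all measurable $O$,*
$$P(Y\in O\mid\mathcal E,\tau\in B)\le e^\varepsilon P(Y\in O\mid\mathcal E,\tau\in B').\tag{2}$$

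*Proof.* Every draw of $\mathcal M^0$ is fresh. So Lemma 2(b) with $i=0$ shows that $Y$ is Poisson.

Let $i(n)$ be the total code length of the first $n$ gaps. It is a stopping time for $(\mathcal H_i)$. By Lemma 2(b), the transcript has conditional law $Q_{i(n)}$ given $\mathcal H_{i(n)}$. This law depends only on $G_1,\dots,G_n$, so it is also the conditional law given these gaps.

The budgets of any one gap sum to at most $2(\pi^2/6)\varepsilon/20<\varepsilon/6$. Also $|\ln(1\pm2.5\eta)|\le3\eta$ for $\eta\le1/20$. Put $q_n=P(Y\in O\mid G_1,\dots,G_n)$. Applying Lemma 2(a) to each bit of gap $n$ gives
$$e^{-\varepsilon/2}q_{n-1}\le q_n\le e^{\varepsilon/2}q_{n-1}.\tag{3}$$

On $\{X(t)=n-1\}$, the event $\mathcal E$ agrees with an event $\mathcal E_n\subset\{S_{n-1}\le t\}$ determined by $G_1,\dots,G_{n-1}$. Therefore
$$P(Y\in O,\mathcal E,\tau\in B)=\sum_nE\bigl[\mathbf 1_{\mathcal E_n}\mathbf 1[S_n\in B]\,q_n\bigr].$$
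Use (3) and integrate over $G_n$. The sum is within a factor $e^{\pm\varepsilon/2}$ of
$$\Bigl(\int_Be^{-(y-t)}dy\Bigr)\sum_nE\bigl[\mathbf 1_{\mathcal E_n}e^{-(t-S_{n-1})}q_{n-1}\bigr].$$
Now divide by $P(\mathcal E,\tau\in B)=P(\mathcal E)\int_Be^{-(y-t)}dy$. The conditional probability is within $e^{\pm\varepsilon/2}$ of a number that does not depend on $B$. This proves (2).

For $I=(t,t']$, use the sets $I$ and $(t',\infty)$ in both orders to obtain (1). □

**Utility analysis.** A range query is answered by counting the published events in the range.

**Theorem 2.** *Let $X$ be a unit-rate Poisson process, $0<\varepsilon\le1$ and $\Delta=\infty$. Then $\|X(t)-Y(t)\|_2\le C/\varepsilon$ for every $t\ge0$.*

*Proof.* Call a real bit *early* if its date is at most $t$. Call a draw *early* if its clock is at most $t$. In lane $j$, let $m_j$ count the early bits, and let $U_j$ be the sum of $x-p_j$ over them. Let $\nu$ count the early ones in lane $0$. Define $m'_j,U'_j,\nu'$ in the same way from the early draws. Put
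$$D_j=U'_j-U_j,\qquad\Gamma=\sum_{j\ge0}2^{-j}\|D_j\|_2.$$
We have $m_j\le m_0\le t/h+X(t)+2$, and likewise for $Y$. So $\Gamma$ is finite.

*Step 1: from lanes to counts.* The first lane-$0$ bit that is not early has date
$$h(m_0-\nu)+h\sum_{n\le\nu}F_n\in(t,t+h].$$
Here $m_0-\nu=\nu-2U_0$. Since $\sum_n2/n^2<4$,
$$\Bigl|\sum_{n\le\nu}(F_n-EF_1)-\sum_{j\ge1}2^{-j}U_j\Bigr|\le4.$$
Moreover $EA_1=1$, so $h(1+EF_1)=EG_1=1$. Together these facts give
$$\Bigl|t-\nu+2hU_0-h\sum_{j\ge1}2^{-j}U_j\Bigr|\le C.$$
The same holds with primes. Hence $\|\nu'-\nu\|_2\le C(\Gamma+1)$.

Both $\nu-X(t)$ and $\nu'-Y(t)$ lie in $\{0,1\}$. Also $|m'_j-m_j|\le|\nu'-\nu|$ for $j\ge1$, and $m'_0-m_0=2(\nu'-\nu)-2D_0$. Consequently, for all $j$,
$$\|X(t)-Y(t)\|_2\le C(\Gamma+1),\qquad E|m'_j-m_j|\le C(\Gamma+1).\tag{4}$$

*Step 2: cancellation within a lane.* Fix $j$ and write $p=p_j$. Let $\mathcal P$ index the early bits of the lane that no early draw releases. Let $\mathcal P'$ index the early draws of the lane that do not release an early bit, and denote their results by $z_v$. With $K=|\mathcal P|$ and $K'=|\mathcal P'|$,
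$$D_j=\sum_{v\in\mathcal P'}(z_v-p)-\sum_{i\in\mathcal P}(x_i-p),\qquad K'=K+m'_j-m_j.$$

Consider the first sum. The event that $x_i$ is the last early bit over all lanes belongs to $\mathcal H_i$. On that event, Lemma 2(b) lets us compute in $\mathcal M^i$. There the sum runs over the first $K'$ fresh bits of the lane. Whether a fresh bit is used in an early draw is decided before its value is seen. By Wald's second identity, the sum has second moment $p(1-p)EK'$.

For the second sum, take $l\le i$. By Lemma 2(b), we may compute $P(l,i\in\mathcal P\mid\mathcal H_i)$ in $\mathcal M^i$. There the value of $x_i$ has no effect on the run before its release. So this probability is $\mathcal H_{i-1}$-measurable. It follows that
$$E\bigl[(x_l-p)(x_i-p)\mathbf 1[l,i\in\mathcal P]\bigr]=\begin{cases}0,&l<i,\\p(1-p)P(i\in\mathcal P),&l=i.\end{cases}$$
We may sum these terms because $EK^2\le Em_j^2<\infty$. The second sum thus has second moment $p(1-p)EK$. We conclude that
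$$\|D_j\|_2\le\tfrac12\bigl(\sqrt{EK}+\sqrt{EK'}\bigr).\tag{5}$$

*Step 3: few bits are waiting.* Let $K^*$ count the early bits of lane $j$ still held after its first $m_j$ draws. Then
$$K,K'\le K^*+2|m'_j-m_j|.\tag{6}$$
We claim that
$$EK^*\le C(j+1)^4/\varepsilon^2.\tag{7}$$

Since $\Delta=\infty$, every draw from the lane made while gate $i$ is nonempty either polls it or empties an older gate. So if $x_i$ is counted by $K^*$, then $\sigma_i$ is at least the number of early bits of the lane from $x_i$ onward.

For $j=0$, a counted bit of date $u$ therefore satisfies $0\le t-u\le h\sigma_i$. Consider the bits in position $a$ of their gaps. An interval of length $y$ contains on average at most $2^{1-a}(y+1)$ of their dates. By Lemma 2(c), given $\mathcal H_i$, each such $\sigma_i$ is dominated by one fixed law of mean at most $Ca^4/\varepsilon^2$. Hence
$$EK^*\le\sum_{a\ge1}2^{1-a}(Ca^4/\varepsilon^2+1)\le C/\varepsilon^2.$$

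For $j\ge1$, all early bits except at most one come from gaps with $S_n\le t$. If such a bit is counted, then $\sigma_i\ge k$, where $k$ is the number of real events in $[S_n,t]$. So either $t-S_n\le2\sigma_i$, or the $k$-th event backward from $t$ is more than $2k$ away from $t$.

Apply Lemma 2(c) at the end of gap $n$. The first case occurs on average at most
$$\int_0^tP(2\sigma\ge t-y)\,dy\le2E\sigma\le Cj^4/\varepsilon^2$$
times. By a Chernoff bound for sums of exponential variables, the second occurs on average at most $\sum_{k\ge1}(2/e)^k<3$ times. This proves (7).

*Step 4: combining the bounds.* By (4)–(7),
$$\|D_j\|_2\le C(j+1)^2/\varepsilon+C\sqrt{\Gamma+1}.$$
Summing with weights $2^{-j}$ gives $\Gamma\le C/\varepsilon+C\sqrt{\Gamma+1}$. Since $\Gamma$ is finite, $\Gamma\le C/\varepsilon$. Now apply (4). □

### C. Problem 3: Publishing with a bounded delay

Privacy holds for every lookahead by Theorem 1. We now show that a lookahead polylogarithmic in the horizon also preserves the error bound.

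**Theorem 3.** *There is an absolute constant $C_0$ with the following property. Let $X$ be a unit-rate Poisson process, $0<\varepsilon\le1$, $T\ge3$ and $\Delta\ge C_0\varepsilon^{-2}\ln^8T$. Then Mechanism 2 satisfies $\|X(t)-Y(t)\|_2\le C/\varepsilon$ for all $t\le T$.*

*Proof.* Both $X(t)$ and $Y(t)$ are Poisson with mean $t$, so the error is at most $2\sqrt T$. We may therefore assume $T>\varepsilon^{-2}$.

Put $\ell=\ln T$ and $N=\lceil T^3\rceil$, and choose $k$ with $7\ell\le4^k<28\ell$. Consider only lanes $j\le2\log_2N$. A bit in these lanes that comes from a gap of length at most $7\ell$ has budget at least $\varepsilon/(C\ell^2)$. In stages up to $k$, its release probability is therefore at least some $w=\varepsilon^2/(C\ell^6)$. Set
$$L=\lceil7\ell/w\rceil=O(\varepsilon^{-2}\ell^7)=O(T^3).$$

Run the mechanism with infinite lookahead. With probability $1-O(T^{-2})$, all of the following hold.

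1. Lane $0$ has at most $N$ draws at clocks up to $T$. This follows from Markov's inequality. It implies the same bound in the other lanes, and that only the considered lanes are used by then.
2. The first $N+L$ real gaps have length at most $7\ell$.
3. None of the first $N+L$ gates of a considered lane is polled in a stage above $k$.
4. None of the first $N$ draws of a considered lane starts with $L$ refusals that all had release probability at least $w$.

Items 2–4 are union bounds over $O(\ell T^3)$ events. These have probabilities at most $T^{-7}$, $2T^{-7}$ (by Lemma 2(c)) and $(1-w)^L\le T^{-7}$, respectively.

Assume items 1–4. Before the $v$-th draw of a considered lane, where $v\le N$, exactly $v-1$ of its gates are empty. By items 2–4 the draw ends within $L$ polls, so it polls only gates among the first $v+L-1$. It follows that the sum of the first $v$ results differs by at most $L$ from the sum of the first $v$ real bits of the lane.

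Suppose the $v$-th draw of lane $0$ has clock $s\le T$. Let $u$ be the date of the $v$-th real bit of that lane. Before position $v$, the real and drawn sequences differ by at most $L$ in their numbers of zeros, and likewise of ones. Over the gaps published so far, the real and published sums of fractional parts differ by at most $L+4$. Hence
$$|u-s|\le h(3L+4).$$
This draw polls only dates up to $u+hL$.

If the draw returns the $n$-th one, the digit draws that follow poll only bits of real gaps up to $n+L$. The first $v$ real bits of lane $0$ contain at least $n-L$ ones. By item 2, $S_{n+L}\le u+h+14L\ell$.

Thus every gate polled at a clock $s\le T$ has date at most $s+CL\ell$. This is at most $s+\Delta$ when $C_0$ is large enough. With the same coins, the runs with lookaheads $\Delta$ and $\infty$ then agree on $[0,T]$.

Let $\mathcal F$ be the event that one of items 1–4 fails. Outside $\mathcal F$, Theorem 2 bounds the contribution to the squared error. On $\mathcal F$, Cauchy–Schwarz and the Poisson fourth moment give
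$$E\bigl[(X(t)-Y(t))^2\mathbf 1_{\mathcal F}\bigr]\le\|X(t)-Y(t)\|_4^2\sqrt{P(\mathcal F)}\le CT\cdot T^{-1}=C.\qquad\square$$

**Corollary 1.** *For a unit-rate Poisson input, $0<\varepsilon\le1$ and $T\ge3$, there is a mechanism with no delay that has the privacy guarantees of Theorem 1 and root mean squared error $O(\varepsilon^{-1}\ln^4T)$ at every $t\le T$.*

*Proof.* Take $\Delta=C_0\varepsilon^{-2}\ln^8T$. Add $d=\Delta+h$ to each published timestamp, and fill $[0,d]$ with independent Poisson events. Each event can now be announced at its own timestamp. This is post-processing, so privacy is preserved. Each prefix count changes by a difference of two Poisson variables with the same mean, which is at most $d$. This adds at most $2\sqrt d$ to the error. □

## IV. A Matching Lower Bound

The following bound applies to arbitrary mechanisms, including those that read the whole log. It needs privacy only for intervals of one mass, against an adversary with no side knowledge.

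**Theorem 4.** *Let $c>0$, $0<\varepsilon\le2/5$ and $T\ge(1+c)^2/(4\varepsilon^2)$. Let $X$ be a unit-rate Poisson process on $[0,T]$. Suppose $Y$ satisfies (1) for every interval of mass $c$ in $[0,T]$. Then there is a $t\le T$ such that every estimator of $X(t)$ from $Y$ has root mean squared error at least $e^{-c/2}/(8\varepsilon)$.*

*Proof.* Put $q=e^{-c}$ and $\delta=e^\varepsilon-1$, so that $\delta\le1.25\varepsilon\le1/2$. Define
$$n^*=\frac c{4(1-q)^2\delta^2},\qquad n=\lfloor n^*\rfloor,\qquad t=nc.$$
Since $(1-q)^2\le c$, we have $n^*\ge1$ and so $n\ge n^*/2$. Since $c/(1-q)\le1+c$, we have $t\le T$.

Split $[0,t]$ into $n$ intervals of mass $c$, and let $V$ count the empty ones. Then
$$EV=nq,\qquad\operatorname{Var}V=nq(1-q),\qquad\operatorname{Cov}(X(t),V)=-ncq.$$
By (1) and Bayes' rule, each interval is empty with posterior probability $qr/(qr+1-q)$ for some $r\in[e^{-\varepsilon},e^\varepsilon]$. This differs from $q$ by at most $q(1-q)\delta$. Hence
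$$|E[V\mid Y]-nq|\le nq(1-q)\delta.$$

The best estimator is $\hat X=E[X(t)\mid Y]$, and $E|\hat X-t|\le\sqrt{nc}$. Write $X(t)-t=(X(t)-\hat X)+(\hat X-t)$ in the covariance. This gives
$$ncq\le\|X(t)-\hat X\|_2\sqrt{nq(1-q)}+\sqrt{nc}\;nq(1-q)\delta.$$
The last term is at most $ncq/2$ because $n\le n^*$. Therefore
$$\|X(t)-\hat X\|_2\ge\frac c2\sqrt{\frac{nq}{1-q}}\ge\Bigl(\frac c{1-q}\Bigr)^{3/2}\frac{\sqrt q}{4\sqrt2\,\delta}\ge\frac{e^{-c/2}}{8\varepsilon}.\qquad\square$$

Taking $c=1$ shows that the error in Theorems 2 and 3 is optimal up to a constant when $\varepsilon\le2/5$ and $T\ge\varepsilon^{-2}$.

## V. Related Work

The closest work is [1], from which we take the Poisson model, the existence secret and the use of range counts. That paper also treats labeled events, which we do not consider. General Pufferfish mechanisms for correlated data appear in [5]. The idea of letting the randomness of the data provide privacy goes back at least to noiseless privacy [6].

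Differentially private continual counting was introduced in [7], [8], and its optimal error was recently determined [9], [10]. For $\varepsilon\le1$ and large $n\varepsilon$, pure differential privacy over $n$ rounds has worst-case mean squared error $\Theta(\varepsilon^{-2}\log^3(n\varepsilon))$, even offline [10]. That guarantee is incomparable with ours. It needs no prior and allows the adversary to know future events, but it does not hide long silences. The $w$-event model [11] protects windows up to a chosen length, and edit-neighboring privacy [12] protects one insertion together with the shift it causes.

Holding messages and releasing them in random order is the principle of pool mixes [13]. Goldberg, Fanti and Shah [14] use delays to obtain a one-sided guarantee for bounded changes of timing. Xiong, Sarwate and Mandayam [15] use queues and dummy traffic to obtain event-level differential privacy.

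Several of our tools have precedents. Tracking a budget for each item is in the spirit of privacy filters [16] and individual privacy accounting [17]. Our gate tracks a realized likelihood ratio and slows down as it grows. The mixture identity in Lemma 1(b) is an insertion counterpart of Doob's optional skipping theorem [18]. The covariance argument in Theorem 4 follows the pattern of fingerprinting lower bounds [19].

## VI. Conclusion

For Poisson events of known intensity, one release can hide the existence of events in every interval while answering each range count with root mean squared error $O(1/\varepsilon)$. This order is optimal for small $\varepsilon$ and long horizons. The results are theoretical, and we have not optimized the constants or the logarithmic exponents. It remains open whether every interval can be protected with error $O(1/\varepsilon)$ and no delay at all.

## References

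[1] J. Ding, A. Ghosh, R. Sarkar, and J. Gao. Publishing asynchronous event times with Pufferfish privacy. In *DCOSS*, 2022.

[2] D. Kifer and A. Machanavajjhala. Pufferfish: A framework for mathematical privacy definitions. *ACM Trans. Database Syst.*, 39(1), 2014.

[3] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58, 1963.

[4] G. Marsaglia. Random variables with independent binary digits. *Ann. Math. Statist.*, 42, 1971.

[5] S. Song, Y. Wang, and K. Chaudhuri. Pufferfish privacy mechanisms for correlated data. In *SIGMOD*, 2017.

[6] R. Bhaskar, A. Bhowmick, V. Goyal, S. Laxman, and A. Thakurta. Noiseless database privacy. In *ASIACRYPT*, 2011.

[7] C. Dwork, M. Naor, T. Pitassi, and G. N. Rothblum. Differential privacy under continual observation. In *STOC*, 2010.

[8] T.-H. H. Chan, E. Shi, and D. Song. Private and continual release of statistics. *ACM Trans. Inf. Syst. Secur.*, 14(3), 2011.

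[9] K. Bairaktari, M. E. Dahl, and K. G. Larsen. The binary tree mechanism is optimal for differentially private continual counting. arXiv:2607.00876, 2026.

[10] C. Harrison and E. Leeman. Tight lower bounds for differentially private continual counting. arXiv:2609.17650, 2026.

[11] G. Kellaris, S. Papadopoulos, X. Xiao, and D. Papadias. Differentially private event sequences over infinite streams. *PVLDB*, 7(12), 2014.

[12] J. D. Andersson, A. Chaturvedi, M. Henzinger, and R. Safavi. Edit-neighboring data streams and privacy under continual observation. arXiv:2607.20727, 2026.

[13] C. Díaz and A. Serjantov. Generalising mixes. In *Privacy Enhancing Technologies*, 2003.

[14] A. Goldberg, G. Fanti, and N. B. Shah. Batching of tasks by users of pseudonymous forums: Anonymity compromise and protection. arXiv:2211.12686, 2022.

[15] S. Xiong, A. D. Sarwate, and N. B. Mandayam. Network traffic shaping for enhancing privacy in IoT systems. arXiv:2111.14992, 2021.

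[16] R. Rogers, A. Roth, J. Ullman, and S. Vadhan. Privacy odometers and filters: Pay-as-you-go composition. In *NeurIPS*, 2016.

[17] V. Feldman and T. Zrnic. Individual privacy accounting via a Rényi filter. In *NeurIPS*, 2021.

[18] J. L. Doob. Note on probability. *Ann. of Math.*, 37, 1936.

[19] C. Dwork, A. Smith, T. Steinke, J. Ullman, and S. Vadhan. Robust traceability from trace amounts. In *FOCS*, 2015.
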